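# Random-Order Diffusion Sampling is Optimal for Preserving Small Effective Support Size at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective support size $\mathfrak s_n(P_0)$ governs how well a discrete diffusion model learns a distribution $P_0$ on $[K]^d$ from $n$ samples, and lowering the temperature of a teacher model has been used to reduce it. We show that the worst-case effect of token-level temperature depends sharply on the order in which tokens are generated. Let $\mathfrak s_n(P_0)\le s$ and let the temperature be $1/\beta<1$. For autoregressive sampling of long sequences, we determine the largest effective support size after cooling up to a factor polynomial in $s$. It is at most $s+o(1)$ below $s=\log_2 n$, a power of $n$ just above it, and of order $n$ once $s\gtrsim(\log n)^{\beta/(\beta-1)}$. For the uniformly random order of masking diffusion and a fixed vocabulary, it is at most $s+s^{\mathcal O(\log d)}n^{1-\beta}$. Under a mild growth condition on $s$ and $d$, it falls from $(1-o(1))n$ to $o(n)$ at the sharp threshold $\log n=\log s\,\log d$, and no order chosen independently of $P_0$ has a smaller threshold. The same thresholds decide whether the cooled distribution can be estimated from samples of $P_0$. This takes $\exp(\Theta(s^{1-1/\beta}))$ samples in the autoregressive order and $s^{(1+o(1))\log d}$ samples in the random order.

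## 1 Introduction

Recent statistical theory for discrete diffusion measures the complexity of a distribution by its effective support size
$$\mathfrak s_n(P_0):=\sum_{x\in[K]^d}\min\{nP_0(x),1\}.$$
Yoon and Chakraborty (2026) prove that uniform discrete diffusion has total variation (TV) risk $\mathcal O(\sqrt{\mathfrak s_n(P_0)/n})$ and that this rate is minimax. Blunda et al. (2026), building on Mourtada (2026), obtain optimal Kullback–Leibler rates for sparse distributions from a regularized objective. In this theory, TV-consistent estimation is possible exactly when the bound on the effective support size is $o(n)$.

To test their theory, Yoon and Chakraborty draw training data from an autoregressive teacher at three temperatures. Their premise is that a colder teacher has a smaller effective support size. This is true when the whole sequence is tempered: the distribution proportional to $P_0^\beta$ majorizes $P_0$, and $\mathfrak s_n$ is Schur-concave (Marshall et al., 2011).

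A teacher is tempered one token at a time, however, which produces a different distribution (Shih et al., 2023; Kempton and Burrell, 2025). Mattei and Loureiro (2026) and Skobelev et al. (2026) give small examples in which sequence entropy or collision probability is not monotone in the token-level temperature. Such examples do not say how large the failure can be, when it is absent, or whether diffusion samplers share it. These points also matter outside experiment design, since models trained at temperature one are routinely sampled at lower temperatures. We therefore ask:

> *How much can token-level cooling increase the effective support size, and which order of generation keeps the increase smallest?*

**Summary of contributions.** Suppose that $\mathfrak s_n(P_0)\le s$ and that the temperature is $1/\beta<1$.

- **Three regimes for autoregressive sampling.** The premise above holds up to $o(1)$ when $s\le(1-\delta)\log_2n$. It fails by a power of $n$ when $s=(1+\delta)\log_2n$. At $s\asymp(\log n)^{\beta/(\beta-1)}$, cooling can turn a distribution learnable at rate $n^{-1/2+o(1)}$ into a member of a class that no method learns consistently.

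- **A sharp and optimal threshold for masking diffusion.** For fixed $K$, the random order satisfies the premise up to $o(1)$ once $\log n$ exceeds a constant multiple of $\log s\log d$. The threshold for consistent estimation is $\log n=(1+o(1))\log s\log d$ at every fixed temperature in $(0,1)$. The matching lower bound holds for every distribution over orders. Unmasking the most confident token first brings back the autoregressive threshold.

## 2 Background and Problem Setting

**Notations.** Throughout, $K,d\ge2$, the real number $s$ satisfies $2\le s<n$, and $\beta>1$ is fixed. We put $\alpha:=1-1/\beta$. The coordinates of a state $x$ are $x^1,\dots,x^d$, and $\log$ is the natural logarithm. Limits are taken as $n\to\infty$, with $s,d,K$ allowed to vary unless stated otherwise.

### 2.1 Statistical Setup and Effective Support Size

Let $\mathcal P_s:=\{P_0:\mathfrak s_n(P_0)\le s\}$, and let $\widehat P_0$ be the empirical distribution of $n$ independent samples from $P_0$. Call $x$ *heavy* if $P_0(x)\ge1/n$ and *light* otherwise. Every $P_0\in\mathcal P_s$ has between $1$ and $s$ heavy states, and its light states have total mass less than $s/n$.

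### 2.2 Token-Level Cooling

**Cooled distributions.** Let $\omega$ be a permutation of $[d]$. At step $j$, the sampler computes the conditional distribution $p$ of coordinate $\omega_j$ under $P_0$, given the tokens already written. It then writes token $a$ with probability
$$q(a):=\frac{p(a)^\beta}{Z},\qquad Z:=\sum_{a'}p(a')^\beta .$$
Let $Q^\omega$ be the distribution of the output. For a distribution $\Omega$ on permutations, called an *order law*, put $Q^\Omega:=\mathbb E_{\omega\sim\Omega}Q^\omega$.

Autoregressive sampling, $\Omega=\mathrm{AR}$, uses the identity permutation. Masking diffusion, $\Omega=\mathrm{MD}$, uses a uniform permutation, because its exact reverse process unmasks coordinates in uniformly random order (Hoogeboom et al., 2022; Ou et al., 2025).

**Worst-case size and minimax risk.** We study
$$\mathfrak S_n^\Omega(s):=\sup_{P_0\in\mathcal P_s}\mathfrak s_n(Q^\Omega),\qquad \mathfrak R_n^\Omega(s):=\inf_{\widetilde Q}\sup_{P_0\in\mathcal P_s}\mathbb E\,d_{\mathrm{TV}}(Q^\Omega,\widetilde Q),$$
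where $\widetilde Q$ is computed from $n$ samples of $P_0$. All our upper bounds on $\mathfrak R_n^\Omega$ are attained by cooling $\widehat P_0$.

## 3 Statistical Guarantees

### 3.1 Guarantee for Autoregressive Sampling

The results of this subsection are proved in Appendix B. Define
$$G_n(s):=\begin{cases}(2^s/n)^{\beta-1},& s\le\log_2n,\\[2pt] n\bigl(1+(n^{1/s}-1)^\beta\bigr)^{-s},& s\ge\log_2n.\end{cases}$$

**Theorem 1 (Effective support size after autoregressive cooling).** *For all $K$ and $d$,*
$$\mathfrak S_n^{\mathrm{AR}}(s)\le s+(es^2)^\beta G_n(s).$$
*If $s\ge\log_2n+2$ and $d\ge s+\log_2n$, then $\mathfrak S_n^{\mathrm{AR}}(s)\ge4^{1-\beta}G_n(s)$.*

Substitution gives a transition whose location depends on neither the temperature nor the vocabulary.

**Corollary 2 (Transition at $\log_2n$).** *If $s\le(1-\delta)\log_2n$ for a fixed $\delta>0$, then $\mathfrak S_n^{\mathrm{AR}}(s)\le s+o(1)$. If $s/\log_2n\to\lambda\in(1,\infty)$ and $d\ge s+\log_2n$, then*
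$$\frac{\log\mathfrak S_n^{\mathrm{AR}}(s)}{\log n}\longrightarrow1-\lambda\log_2\bigl(1+(2^{1/\lambda}-1)^\beta\bigr)\in(0,1).$$

**Interpretation of the extremal teacher.** The extremal teacher follows one long path and leaves it with a small probability at each step, after which its output is deterministic. A very diverse continuation lies at the end of the path and is reached with probability $1/n$. Cooling suppresses every exit, so this continuation becomes much more likely.

**Minimax threshold.** The next result locates the point at which consistency is lost.

**Theorem 3 (Consistency threshold for autoregressive cooling).**

1. *If $s=o((\log n)^{1/\alpha})$, then $\mathfrak S_n^{\mathrm{AR}}(s)/n\to0$ and $\mathfrak R_n^{\mathrm{AR}}(s)\to0$.*
2. *If $\min\{s,d\}\ge c(\log n)^{1/\alpha}$ for a constant $c>0$, then both quantities have lower limit at least $\exp(-2^\beta c^{1-\beta})$. The minimax risk remains bounded away from zero even if the samples are drawn from $Q^{\mathrm{AR}}$ itself.*

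**Comparison with existing examples.** The examples of Mattei and Loureiro (2026, Section 3.3) and Skobelev et al. (2026) establish that monotonicity can fail. Theorems 1 and 3 give the worst-case size of the failure for $\mathfrak s_n$, with matching upper bounds. The same construction also strengthens the entropy example. For fixed $K$, cooling can raise the entropy from $\mathcal O(\log\log d)$ to $(1-o(1))d\log K$ (Appendix B.2).

### 3.2 Guarantee for Masking Diffusion

A random order replaces the exponential dependence on $s$ by a quasi-polynomial one. Theorems 4 and 5 are proved in Appendix C.

**Theorem 4 (Upper bounds for masking diffusion).** *There is $C=\mathcal O(K^{2\beta})$, depending only on $K$ and $\beta$, such that*
$$\mathfrak S_n^{\mathrm{MD}}(s)\le s+s^{C\log d}\,n^{1-\beta},\qquad \mathfrak R_n^{\mathrm{MD}}(s)\le\frac{s^{C\log d}}{\sqrt n}.$$

**Minimax threshold.** The exponent must be of order $\log d$, and at the consistency threshold its constant is exactly one.

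**Theorem 5 (Sharp threshold and optimality of the random order).** *Fix $\delta\in(0,1)$, and let $s,d\to\infty$.*

1. *If $K$ is fixed and $\log n\ge(1+\delta)\log s\log d$, then $\mathfrak S_n^{\mathrm{MD}}(s)/n\to0$ and $\mathfrak R_n^{\mathrm{MD}}(s)\to0$. For varying $K$, the same holds if $\log K\log s\log d=o(\log n)$.*
2. *Suppose that $\log n\le(1-\delta)\log s\log d$ and $\log s\log d\le\min\{s,d\}^{o(1)}$. Then, for all $K\ge2$ and every sequence of order laws $\Omega$,*
$$\mathfrak S_n^{\Omega}(s)/n\to1,\qquad\mathfrak R_n^{\Omega}(s)\to1.$$

**Interpretation of the threshold.** The growth condition in part 2 holds whenever $s$ and $d$ are polynomially related. The threshold has a simple origin. A competing state at Hamming distance $w$ from the output is eliminated at a rate proportional to $w$. Each unit of $\log w$ can therefore lower the log-probability of the output by about $\log s$ before its competitors run out, and there are $\log d$ such units.

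**Comparison with autoregressive and adaptive orders.** Take $d=s$ and fix $K$. Constant TV accuracy needs $\Theta(s)$ samples without cooling. After cooling it needs $\exp(\Theta(s^\alpha))$ samples in the autoregressive order and $\exp((1+o(1))\log^2s)$ samples in the random order.

The idea that a random order tames worst-case conditional distributions was used for parallel sampling by Anari et al. (2024). Here too the gain comes from randomness. Consider the *confidence sampler*, in the spirit of Chang et al. (2022). It reveals the masked coordinate whose likeliest token has the largest conditional probability, breaking ties by index.

**Proposition 6 (Confidence order).** *The upper bound of Theorem 1, and both statements of Theorem 3 about the effective support size, also hold for the confidence sampler.*

## 4 A Worked Example

**Controlled populations.** We use the parameters of the experiment in Yoon and Chakraborty (2026): $K=2048$, $d=32$ and $n=10^6$. At each of the first 30 positions, a teacher that has written only ones writes another one with probability $10^{-1/5}$. Otherwise it writes one of 100 equally likely exit tokens and continues deterministically. After 30 ones, the last two tokens are uniform.

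**Results.** The cooled teacher writes 30 ones with probability
$$\kappa=\bigl(1+100^{1-\beta}(10^{1/5}-1)^\beta\bigr)^{-30}.$$
Since $2048^2\ge n$, its effective support size lies between $\kappa n$ and $\kappa n+3000$.

| Temperature | $\kappa$ | Effective support size |
|---|---|---|
| 1.0 | $10^{-6}$ | at most 3,001 |
| 0.7 | 0.153 | between 152,000 and 157,000 |
| 0.4 | 0.992 | at least 992,000 |

The expected ranking is reversed. We do not claim that the teacher in that experiment behaves in this way. The example shows that the ranking has to be checked, for instance by counting distinct samples.

## 5 Conclusion

Token-level cooling can destroy small effective support size, and the order of generation decides when. In the autoregressive order this happens at polylogarithmic $s$. In the random order it requires $\log s\log d\ge(1-o(1))\log n$ for fixed $K$, which is optimal among order laws in the range of Theorem 5. We have not determined the sharp dependence on a growing vocabulary. We have also not analyzed cooling of the reverse process of uniform diffusion, where a token can be rewritten many times.

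# Appendices

**Notation.** Fix an order $\omega$ and a state $x$ in the support of $P$. Let $U_j$ be the *cylinder* of states that agree with $x$ at $\omega_1,\dots,\omega_j$. The cylinders of all such $x$ form a tree. The children of $U_{j-1}$ other than $U_j$ are the *side branches* at step $j$, and all side branches along the path of $x$ are disjoint.

Write $p_j:=P(U_j)/P(U_{j-1})$, and let $q_j:=p_j^\beta/Z_j$ be its cooled version. The *distortion* of $U_j$ is
$$D(U_j):=\frac{Q^\omega(U_j)}{P(U_j)^\beta}=\prod_{i\le j}Z_i^{-1}.$$
This product formula is standard; see Kempton and Burrell (2025). Note that siblings have equal distortion.

## A Preliminary Results

### A.1 Distortion and Effective Support Size

**Lemma A.1.** *Let $P_0\in\mathcal P_s$ and $D^\omega:=\max\{D(U):P_0(U)\ge s/n\}$. Then*
$$Q^\Omega\{x:P_0(x)<s/n\}\le(s^2/n)^\beta\,\mathbb ED^\omega,\qquad \mathfrak s_n(Q^\Omega)\le s+s^{2\beta}n^{1-\beta}\,\mathbb ED^\omega .$$

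*Proof.* Fix $\omega$. If $0<P_0(x)<s/n$, let $U$ be the last cylinder on the path of $x$ with mass at least $s/n$. If some child of $U$ has mass at least $s/n$, let $V(x)$ be the child containing $x$. Otherwise let $V(x):=U$. In both cases $D(V(x))\le D^\omega$.

The distinct sets $V(x)$ are disjoint and contain only states of mass below $s/n$. Their total mass is at most $\sum_x\min\{P_0(x),s/n\}\le s^2/n$. Hence
$$\sum_VQ^\omega(V)\le D^\omega\sum_VP_0(V)^\beta\le D^\omega(s^2/n)^\beta.$$
Averaging over $\omega$ gives the first claim. The second follows because at most $s$ states have mass at least $s/n$. ∎

### A.2 Stability of Cooling

Cooling depends only on conditional probabilities, so it is defined for every nonzero finite measure.

**Lemma A.2.** *Let $Q,Q'$ be the cooled versions of measures $P,P'$ under the same order law, and let $h:=\|\sqrt P-\sqrt{P'}\|_2$. If $P(x)>0$, then*
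$$Q(x)-Q'(x)\le8\beta h\sqrt{Q(x)/P(x)}.$$

*Proof.* By Jensen's inequality it suffices to treat a fixed order. Put $\xi:=\beta h/\sqrt{P(x)}$. The claim is trivial if $\xi\ge1/8$, so assume $\xi<1/8$.

For $\theta\in[0,1]$, let $P^\theta:=((1-\theta)\sqrt P+\theta\sqrt{P'})^2$ and $z_B:=\sqrt{P^\theta(B)}$. As a function of $\theta$, $z_B$ is Lipschitz with constant $h_B:=\|(\sqrt P-\sqrt{P'})\mathbf 1_B\|_2$. Also $z_{U_j}\ge z_{\{x\}}\ge\frac78\sqrt{P(x)}$.

The cooled probability of $x$ under $P^\theta$ is $e^{-F(\theta)}$, where
$$F=\sum_j\log\Bigl(1+\sum_B(z_B/z_{U_j})^{2\beta}\Bigr)$$
and $B$ runs over the side branches at step $j$. Let $q_B$ be the cooled probability of entering $B$ from $U_{j-1}$. Then $q_B\le\min\{1,(z_B/z_{U_j})^{2\beta}\}\le(z_B/z_{U_j})^2$ and $\sum_{j,B}q_B\le F$. Branches with $z_B=0$ do not contribute to $F'$. By Cauchy–Schwarz and disjointness of the side branches, for almost every $\theta$,
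$$|F'|\le2\beta\sum_{j,B}q_B\Bigl(\frac{h_B}{z_B}+\frac h{z_{U_j}}\Bigr)\le\frac{2\beta h(\sqrt F+F)}{z_{\{x\}}}\le4\xi(1+F).$$
Grönwall's inequality gives $F(1)-F(0)\le(e^{4\xi}-1)(1+F(0))\le6\xi(1+F(0))$. Therefore
$$Q(x)-Q'(x)\le6\xi(1+F(0))e^{-F(0)}\le8\xi e^{-F(0)/2},$$
where we used $(1+u)e^{-u/2}\le2e^{-1/2}$. ∎

**Lemma A.3 (Reduction to finite support).** *For $L\ge0$, let $\vartheta(L)$ be the supremum of $Q^\Omega\{x:P(x)<e^{-L}\}$ over distributions $P$ with at most $s$ atoms. Then*
$$\max\bigl\{\mathfrak S_n^\Omega(s)/n,\ \mathfrak R_n^\Omega(s)\bigr\}\le2\vartheta(L)+40\beta s\sqrt{e^L/n}.$$

*Proof.* We may assume $s\le n/2$. Let $P^H$ be the restriction of $P_0$ to its heavy states, and let $Q^H$ be its cooled version. Since $P^H$ has mass at least $1/2$, we have $Q^H\{x:P^H(x)<e^{-L}/2\}\le\vartheta(L)$. Apply Lemma A.2 to the other heavy states and use $\sum_x\sqrt{Q^H(x)}\le\sqrt s$. For every $P'$, this gives
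$$d_{\mathrm{TV}}(Q^H,Q')\le\vartheta(L)+8\beta\sqrt{2se^L}\,\|\sqrt{P^H}-\sqrt{P'}\|_2 .$$
For $P'=P_0$ the norm is at most $\sqrt{s/n}$. The bound on the size then follows from $\mathfrak s_n(Q^\Omega)\le s+n\,d_{\mathrm{TV}}(Q^H,Q^\Omega)$.

Since $(\sqrt u-\sqrt v)^2\le\min\{u+v,(u-v)^2/v\}$,
$$\mathbb E\Bigl\|\sqrt{\widehat P_0}-\sqrt{P_0}\Bigr\|_2^2\le\sum_x\min\{2P_0(x),1/n\}\le2s/n.\tag{A.1}$$
Thus for $P'=\widehat P_0$ the expected norm is at most $(1+\sqrt2)\sqrt{s/n}$. The triangle inequality through $Q^H$ gives the bound on the risk. ∎

### A.3 A Template for Lower Bounds

Put $b:=\lceil\log_2n\rceil$ and designate $b$ coordinates as the *payload*. For a distribution $\nu$ on $\{1,2\}^b$, let $\bar\nu$ be the distribution with law $\nu$ on the payload and token 1 elsewhere.

An *$(\eta,\kappa)$-trap* is a measure $\mu$ of mass $1-\eta$, with at most $s-1$ atoms, that has the following property. Whenever $\nu$ is uniform or a point mass, the cooled version of $\mu+\eta\bar\nu$ is pointwise at least $\kappa\bar\nu$. Note that cooling leaves these particular $\bar\nu$ unchanged in every order.

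**Lemma A.4.** *If $\Omega$ admits an $(\eta,\kappa)$-trap with $\eta\le1/n$, then $\mathfrak S_n^\Omega(s)\ge\kappa n$ and $\mathfrak R_n^\Omega(s)\ge\kappa-n\eta-1/n$.*

*Proof.* We have $\mathfrak s_n(\mu+\eta\bar\nu)\le s-1+n\eta\le s$. Since $2^b\ge n$, uniform $\nu$ gives the first claim.

For the second, let $\bar\nu$ be the point mass at a state $x_z$ whose payload $z$ is drawn uniformly. The loss is at least $\kappa-\widetilde Q(x_z)$. The law of the sample is within TV distance $n\eta$ of a law that does not depend on $z$. Hence $\mathbb E\widetilde Q(x_z)\le n\eta+2^{-b}$. ∎

## B Proofs for Autoregressive Results

### B.1 Upper Bounds in Theorems 1 and 3

Define $\psi(v):=\beta v-\log(1+(e^v-1)^\beta)$ for $0\le v\le\log2$, and $\psi(v):=(\beta-1)\log2$ for larger $v$. With $\rho=e^v-1\le1$, we have $\psi'(v)=\beta(1-\rho^{\beta-1})/(1+\rho^\beta)$, which decreases to zero at $\rho=1$. So $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Moreover,
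$$G_n(s)=n^{1-\beta}\exp\{s\,\psi((\log n)/s)\}.$$

**Lemma B.1.** *Let $k\ge1$, let $r_1,\dots,r_k\ge0$, and put $r:=\sum_ar_a$. Then*
$$\frac{(1+r)^\beta}{1+\sum_ar_a^\beta}\le\exp\Bigl\{k\,\psi\Bigl(\frac{\log(1+r)}k\Bigr)\Bigr\}.$$

*Proof.* Define $\rho$ by $(1+\rho)^k=1+r$. By Hölder's inequality, the left side is at most $(k+1)^{\beta-1}\le2^{k(\beta-1)}$. This settles the case $\rho\ge1$.

If $\rho<1$, write $r=k\rho\,u(\rho)$, where $u(\rho):=k^{-1}\sum_{i=0}^{k-1}(1+\rho)^i$ is nondecreasing and at least one. Then
$$1+\sum_ar_a^\beta\ge1+k(r/k)^\beta\ge1+k\rho^\beta u(\rho^\beta)=(1+\rho^\beta)^k,$$
which gives the claim. ∎

*Proof of the upper bound in Theorem 1.* Consider the path to a cylinder $U$ with $P_0(U)\ge s/n$. At step $j$, let $k_j$ be the number of side branches that contain a heavy state. Let $r_jP_0(U_j)$ be their total mass, and let $r_j'P_0(U_j)$ be the mass of the other side branches. Then
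$$\sum_jk_j\le s,\qquad\sum_jr_j'\le1,\qquad\sum_j\log(1+r_j)\le\log n.$$
Since $1/p_j=1+r_j+r_j'\le(1+r_j)e^{r_j'}$, Lemma B.1 gives
$$\log(1/Z_j)\le\beta r_j'+k_j\,\psi\bigl(\log(1+r_j)/k_j\bigr),$$
where the last term is read as zero when $k_j=0$. Jensen's inequality with weights $k_j/s$, and any remaining weight placed at zero, yields $\log D(U)\le\beta+s\psi((\log n)/s)$. Now apply Lemma A.1. ∎

**Lemma B.2 (Cross-entropy of the cooled distribution).** *If $P$ has $N$ atoms and $X\sim Q^\omega$, then $\mathbb E\log(1/P(X))\le2\alpha^{-2}(N^\alpha-1)$.*

*Proof.* We use induction on the tree of cylinders. Nodes with a single child contribute nothing. Consider a node with $N$ atoms and children $0,\dots,k$, where $k\ge1$. Child $a$ has $N_a\ge1$ atoms, conditional probability $p(a)$ and cooled probability $q(a)$. It suffices to show that
$$\sum_aq(a)\log\frac1{p(a)}\le\frac2{\alpha^2}\sum_aq(a)(N^\alpha-N_a^\alpha).\tag{B.1}$$

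Let $N_0$ be the largest of the $N_a$. Put $y:=1-q(0)$ and $A:=\sum_aq(a)^{1/\beta}$, so that $p(a)=q(a)^{1/\beta}/A$ and $A\le1+k^\alpha y^{1/\beta}$. By Jensen's inequality, $\sum_aq(a)\log(1/q(a))\le\alpha^{-1}\log A$. Hence the left side of (B.1) is at most
$$\Bigl(1+\frac1{\alpha\beta}\Bigr)\log A=\frac{\log A}{\alpha}\le\frac{k^\alpha y^{1/\beta}}\alpha.$$

For the right side, note that $N-N_a\ge k$ for all $a$, and $N-N_a\ge N/2$ for $a\ne0$. By concavity,
$$\sum_aq(a)(N^\alpha-N_a^\alpha)\ge\alpha N^{-1/\beta}\max\{k,yN/2\}\ge\frac\alpha2k^\alpha y^{1/\beta}.$$
This proves (B.1). ∎

*Proof of Theorem 3, part 1.* Take $L=\frac12\log n$ in Lemma A.3. By Lemma B.2 and Markov's inequality, both quantities are at most $8\alpha^{-2}s^\alpha/\log n+40\beta sn^{-1/4}$, which tends to zero. ∎

### B.2 Lower Bounds in Theorems 1 and 3

Let the payload be the last $b$ coordinates. Fix $v>0$ and a positive integer $m\le\min\{s-1,d-b\}$. For $j\le m$, let $y_j$ have token 2 at coordinate $j$ and token 1 elsewhere, and give it mass $e^{-(j-1)v}(1-e^{-v})$. Along the all-ones path, each of the first $m$ tokens equals 1 with conditional probability $e^{-v}$. This is therefore a trap with
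$$\eta=e^{-mv},\qquad\kappa=\bigl(1+(e^v-1)^\beta\bigr)^{-m}.\tag{B.2}$$

*Proof of the lower bound in Theorem 1.* Take $m=\lfloor s\rfloor-1$ and $v=(\log n)/m\le\log2$, so that $\eta=1/n$. Since $\psi$ is nondecreasing and at most $(\beta-1)\log2$,
$$\kappa n=n^{1-\beta}e^{m\psi(v)}\ge n^{1-\beta}e^{(s-2)\psi((\log n)/s)}\ge4^{1-\beta}G_n(s).$$
Apply Lemma A.4. ∎

*Proof of Theorem 3, part 2.* Take $m=\lfloor\min\{s-1,d-b\}\rfloor\ge(c-o(1))(\log n)^{1/\alpha}$ and $v=2(\log n)/m\to0$. Then $\eta=n^{-2}$ and
$$\log(1/\kappa)\le m(e^v-1)^\beta\le2^\beta c^{1-\beta}+o(1).$$
Lemma A.4 gives the first assertion.

For the second, let $\nu$ be arbitrary. Then $Q^{\mathrm{AR}}=\mu'+\kappa\bar\zeta$, where $\zeta$ is the cooled version of $\nu$ and $\mu'$ does not depend on $\nu$. Every $\zeta$ occurs, since cooling in a fixed order is inverted by the exponent $1/\beta$.

From $n$ samples of $\zeta$ one can simulate $n$ samples of $Q^{\mathrm{AR}}$. Projecting an estimator $\widetilde Q$ in TV onto this family gives $\widetilde\zeta$ with $\kappa\,d_{\mathrm{TV}}(\zeta,\widetilde\zeta)\le2d_{\mathrm{TV}}(Q^{\mathrm{AR}},\widetilde Q)$. The minimax TV risk over all distributions on $2^b\ge n$ states, given $n$ samples, is at least a universal constant (Yoon and Chakraborty, 2026, Theorem 5 with $s_n=n$). The assertion follows. ∎

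For the entropy claim in Section 3.1, take $m=\lceil(\log d)^{2/\alpha}\rceil$ and $v=(\log d)/m$. Let the continuation after $m$ ones be uniform on $[K]^{d-m}$. Then $\eta=1/d$ and $\kappa\to1$. The entropy is at most $\log(m+1)+\log K$ before cooling and at least $\kappa(d-m)\log K$ after it.

### B.3 Proof of Proposition 6

For a given $P_0$, the confidence rule defines a tree of cylinders in which each path has its own order. The proofs of the upper bounds on the effective support size use only this tree. In Lemma A.3, we cool $P^H$ along the tree of $P_0$.

For the lower bound, take $m$ and $v$ as in the proof of Theorem 3, part 2. Eventually $\epsilon:=1-e^{-v}\le1/8$. Keep the masses of the $y_j$, but set $y_j^i=2$ when $i=j$ or $i-j$ is a positive odd number, and $y_j^i=1$ otherwise. Spread the remaining mass uniformly over $\{1\}^m\times\{1,2\}^{d-m}$. Regard it as further components $y_{m+1},y_{m+2},\dots$, each with that uniform law, whose masses continue the geometric sequence.

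Suppose that coordinates $1,\dots,j-1$ have been revealed as ones, where $j\le m$. Coordinate $j$ then has confidence $1-\epsilon$. Each of $y_j,\dots,y_{j+4}$ has conditional mass at least $\epsilon(1-\epsilon)^4$. At every coordinate $i>j$, each of the two tokens is carried by at least two of these five components, where a component that is uniform at $i$ counts one half for each token. Both tokens thus have probability at least $2\epsilon(1-\epsilon)^4>\epsilon$, so the sampler reveals coordinate $j$ next.

The sampler therefore reaches the uniform component with the probability $\kappa$ in (B.2). Since $d-m\ge b$, the cooled effective support size is at least $\kappa n$. ∎

## C Proofs for Masking Diffusion Results

### C.1 Elimination in Random Order

Consider at most $s$ nonempty subsets $\Delta_y\subseteq[d]$, possibly with repetitions, and a uniform permutation $\omega$. A set is *alive* until one of its elements is revealed. Before step $j$, the alive sets receive nonnegative weights of total at most one, determined by $\omega_1,\dots,\omega_{j-1}$. Let $\epsilon_j$ be the total weight of the alive sets that contain $\omega_j$.

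**Lemma C.1.**

1. *For $c\ge1$ and $m:=\lceil5c\rceil$,*
$$\mathbb E\prod_j(1+c\epsilon_j)\le1+m\,s^md^{\,m^2\log s}.$$
2. *For each $\delta\in(0,1]$ there is $t>0$, depending only on $\delta$, such that*
$$\mathbb E\exp\Bigl(t\sum_j\epsilon_j\Bigr)\le\exp\{(1+\delta)t(1+\log s)(1+\log d)\}.$$

*Proof.* In each part we exhibit a supermartingale. Condition on the past and assume that some set is alive, since otherwise nothing changes. Let $\epsilon(i)$ be the weight of the alive sets containing $i$. Alive sets contain only unrevealed coordinates, and the next coordinate is uniform among the unrevealed ones. It thus suffices to show that the increments, summed over unrevealed $i$, are nonpositive.

*Part 1.* Put $R:=m^2\log s$. For an ordered $m$-tuple of alive sets, with repetition allowed, let $V$ be its union. Let $\Phi:=\sum|V|^R$ and $W:=\max|V|$, both taken over these tuples. We show that $(\Phi+1/m)\prod_j(1+c\epsilon_j)$, with the product over past steps, is a supermartingale.

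Draw a tuple with probability $|V|^R/\Phi$, and put $\theta_i:=\mathbb P(i\in V)$ and $u:=\sum_i\theta_i=\mathbb E|V|$. Revealing $i$ multiplies $\Phi$ by $1-\theta_i$. Writing $\operatorname{avg}$ for the unweighted average over the at most $s^m$ tuples, the power mean inequality gives
$$u=\frac{\operatorname{avg}|V|^{R+1}}{\operatorname{avg}|V|^R}\ge(\operatorname{avg}|V|^R)^{1/R}\ge Ws^{-m/R}=We^{-1/m}.$$

Among any $m+1$ sets, one can be removed at the loss of at most a fraction $1/(m+1)$ of the union. Hence $|\Delta_y\setminus V|\le(1+1/m)W-|V|$ for every alive $\Delta_y$. It follows that
$$\sum_i\epsilon(i)(1-\theta_i)\le(1+1/m)W-u,\qquad\sum_i\epsilon(i)\le W.$$
Divide the summed increments by the current product and by $\Phi\ge1$. The result is at most
$$-u+c\sum_i\epsilon(i)(1-\theta_i)+\frac cm\sum_i\epsilon(i)\le c(1+2/m)W-(c+1)u.$$
This is nonpositive because $(1+2/m)e^{1/m}\le e^{3/(5c)}\le1+1/c$. Initially $\Phi\le s^md^R$, and the claim follows.

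*Part 2.* Let $N_w$ be the number of alive sets of size at least $w$, and define
$$\Psi:=\sum_{w=1}^d\frac1w\sum_{k=1}^{N_w}\frac1k\le(1+\log s)(1+\log d).$$
Now let $W$ be the largest size of an alive set, so that $\sum_i\epsilon(i)\le W$, and put $\gamma:=\delta/4$. If $k_{iw}$ of the sets counted by $N_w$ contain $i$, then revealing $i$ lowers $\Psi$ by at least
$$J_i:=\sum_{\gamma W<w\le W}\frac{k_{iw}}{wN_w}.$$
Here $0\le J_i\le1/\gamma$. Since $\sum_ik_{iw}\ge wN_w$, we also have $\sum_iJ_i\ge(1-\gamma)W$.

Put $t':=(1+\delta)t$. For $a,a'\ge0$ we have $e^{a-a'}-1\le(e^a-1)-(1-e^{-a'})$. Together with convexity of the exponential, this gives
$$\sum_i\bigl(e^{t\epsilon(i)-t'J_i}-1\bigr)\le W\bigl[e^t-1-(1-\gamma)\gamma(1-e^{-t'/\gamma})\bigr].$$
The bracket vanishes at $t=0$, where its derivative is $1-(1-\gamma)(1+\delta)<0$. So for small $t>0$, the process $\exp(t\sum_j\epsilon_j+t'\Psi)$ is a supermartingale, which proves the claim. ∎

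### C.2 Upper Bounds in Theorems 4 and 5

*Proof of Theorem 4.* Put $c:=2K^\beta$. Using $Z_j\ge p_j^\beta$ and convexity when $p_j\ge1/2$, and $Z_j\ge K^{1-\beta}$ otherwise, we obtain $1/Z_j\le1+c(1-p_j)$.

Every cylinder of mass at least $s/n$ contains a heavy state $x$. Along the path of $x$, write $1-p_j=\epsilon_j(x)+\epsilon_j'(x)$, where the two terms are the conditional masses of the heavy and the light states eliminated at step $j$. The $\epsilon_j'(x)$ sum to at most one over the steps with $P_0(U_j)\ge s/n$. Hence
$$D^\omega\le e^c\sum_{x\text{ heavy}}\ \prod_{j=1}^d\bigl(1+c\,\epsilon_j(x)\bigr).$$
Apply part 1 of Lemma C.1 to the sets $\Delta_y=\{i:y^i\ne x^i\}$, for heavy $y\ne x$, with weights $P_0(y)/P_0(U_{j-1})$. Since $s,d\ge2$, this gives $\mathbb ED^\omega\le s^{\mathcal O(c^2)\log d}$. Lemma A.1 now yields the first bound.

If $P_0(x)\ge s/n$, then $Q^{\mathrm{MD}}(x)\le P_0(x)\,\mathbb ED^\omega$. By Lemmas A.1 and A.2 and inequality (A.1), the risk of the cooled empirical distribution is at most
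$$(s^2/n)^\beta\,\mathbb ED^\omega+8\beta s\sqrt{2s\,\mathbb ED^\omega/n}.$$
This gives the second bound. ∎

*Proof of Theorem 5, part 1.* Let $P$ have at most $s$ atoms. Draw $\omega$ uniformly and then $X\sim Q^\omega$. Put
$$Y:=\max_{x\in\operatorname{supp}P}\sum_j\bigl(1-p_j(x)\bigr),\qquad F:=\log\frac1{Q^\omega(X)}.$$
Fix $\delta'\in(0,1]$. Summing part 2 of Lemma C.1 over $x$ gives
$$\mathbb Ee^{tY}\le s\exp\{(1+\delta')t(1+\log s)(1+\log d)\}.$$
Therefore $\mathbb EY=\mathcal O(\log s\log d)$, and $Y\le(1+2\delta')\log s\log d$ with probability tending to one. Since $Q^\omega$ has at most $s$ atoms, $\mathbb EF\le\log s$ and $\mathbb P(F>2\log s)\le1/s$.

Consider a token with conditional probability $p$ and cooled probability $q$, and let $p_*\ge1/K$ be the largest conditional probability at that step. Since $q\le p/p_*$,
$$\log(1/p)\le\log(1/q)+\log(1/p_*).\tag{C.1}$$

*Varying $K$.* By convexity, $\log(1/p_*)\le2(1-p_*)\log K\le2(1-p)\log K$. Summing (C.1) along the path of $X$ gives $\mathbb E\log(1/P(X))=\mathcal O(\log K\log s\log d)$. Markov's inequality and Lemma A.3 with $L=\frac12\log n$ complete this case.

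*Fixed $K$.* If $1-p\le\delta'p$, then $\log(1/p)\le(1-p)/p\le(1+\delta')(1-p)$. Otherwise, Hölder's inequality gives $1/q\ge1+K^{1-\beta}(\delta')^\beta$. In that case (C.1) implies $\log(1/p)\le B\log(1/q)$ for a constant $B=B(K,\beta,\delta')$. Summing over the steps,
$$\log(1/P(X))\le(1+\delta')Y+BF.$$
Choose $\delta'$ with $(1+\delta')(1+2\delta')<1+\delta/2$, and put $L:=(1+\delta/2)\log s\log d$. All the bounds above are uniform in $P$, so $\vartheta(L)\to0$. Also $s\sqrt{e^L/n}\le s^{1-(\delta/4)\log d}\to0$. Lemma A.3 completes the proof. ∎

### C.3 Lower Bound in Theorem 5

We build a random measure that, for each fixed order, leads the sampler into the payload with probability $1-o(1)$. The idea is that each further token 1 shifts the posterior toward states with fewer 2s, and cooling then makes the next 1 almost certain.

**Construction.** Put $\gamma:=\delta/6$ and
$$M:=\Bigl\lfloor\frac{(1-2\gamma)\log d}{\log(1/(1-\gamma))}\Bigr\rfloor,\qquad N:=\Bigl\lfloor\frac{s-1}M\Bigr\rfloor=s^{1-o(1)},\qquad a:=(1-2\gamma)\log N.$$
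For $0\le l<M$, let $\lambda_l:=d^{-\gamma}(1-\gamma)^l\ge d^{\gamma-1}$ and $w_l:=e^{-\gamma al}$. Also let $\lambda_M:=0$ and $w_M:=w_{M-1}e^{-a}$.

Choose the $b$ payload coordinates uniformly at random. Level $l<M$ consists of $N$ independent strings, each of weight $w_l/N$. These strings have token 1 on the payload. Every other coordinate is independently 1 with probability $e^{-\lambda_l}$ and 2 otherwise. Level $M$ is $\bar\nu$, with weight $w_M$.

The total weight is at least one, so after normalization level $M$ has mass
$$\eta\le e^{-\gamma aM}\le\exp\{-(1-5\gamma-o(1))\log s\log d\}=o(1/n).$$
Here we used $\gamma/\log(1/(1-\gamma))\ge1-\gamma$.

**Surviving weight.** Fix an order, and put $J:=\lceil2d^{1-\gamma}\log s\rceil$. By the assumptions, $b$ and $\log s$ are $d^{o(1)}$. The first $J$ coordinates therefore avoid the payload with probability at least $1-Jb/d\to1$. Condition on such a payload.

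For $j\le J$, let $S_l(j)$ be the weight in level $l$ that has token 1 at the first $j$ revealed coordinates. Its mean is $\bar S_l(j):=w_le^{-\lambda_lj}$. With probability at least $1-1/s$, no string in a level below $M$ survives all $J$ steps.

The ratio $\bar S_l(j)/\bar S_{l+1}(j)$ equals $e^{-\gamma(\lambda_lj-a)}$ for $l<M-1$, and $e^{-(\lambda_lj-a)}$ for $l=M-1$. Thus $\bar S(j):=\max_l\bar S_l(j)$ is attained at the first $l$ with $\lambda_lj\le a$, and
$$\bar S_l(j)/\bar S(j)\le e^{-\gamma[\lambda_lj-a]_+}.\tag{C.2}$$
For $l<M$, the process $S_l(j)/\bar S_l(j)$ is a martingale with mean one. Its variance is at most $e^a/N=N^{-2\gamma}$ while $\lambda_lj\le a$. By Kolmogorov's maximal inequality, with probability at least $1-4MN^{-2\gamma}\to1$,
$$\sum_lS_l(j)\ge\bar S(j)/2\qquad\text{for all }j\le J.\tag{C.3}$$

**Eliminated weight.** For $l<M$, put $r_{lj}:=(S_l(j-1)-S_l(j))/\bar S(j)$, and let $r_j:=\sum_lr_{lj}$. The number of level-$l$ strings eliminated at step $j$ is binomial, with $N$ trials and success probability at most $2\lambda_le^{-\lambda_lj}$. By (C.2),
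$$\mathbb Er_{lj}\le2\lambda_le^{-\gamma[\lambda_lj-a]_+},\qquad\operatorname{Var}r_{lj}\le2\lambda_le^{\lambda_lj}/N.$$
Call step $j$ *early* for level $l$ if $\lambda_lj\le(1-\gamma)\log N$, and *late* otherwise. There are at most $(\log N)/\lambda_l$ early steps, and the bounds for late steps form a geometric series. Hence
$$\sum_{j\text{ early}}\mathbb Er_{lj}\le2\log N,\qquad\sum_{j\text{ early}}\mathbb Er_{lj}^2\le4(d^{-\gamma}+N^{-\gamma})\log N,\qquad\sum_{j\text{ late}}\mathbb Er_{lj}\le\frac4\gamma N^{-\gamma^2}.$$
Bound $\max_jr_{lj}$ by the Euclidean norm of the early terms plus the sum of the late terms, and sum over the $M=\mathcal O(\log d)$ levels. This gives
$$\mathbb E\max_jr_j\le\min\{s,d\}^{-\gamma^2+o(1)},\qquad\mathbb E\sum_jr_j\le\min\{s,d\}^{o(1)}.$$
By Markov's inequality, $\sum_jr_j^\beta\le(\max_jr_j)^{\beta-1}\sum_jr_j\to0$ in probability.

**Conclusion.** On the event (C.3), a sampler that has written only ones writes token 2 at step $j$ with probability at most $(2r_j)^\beta$. So with probability $1-o(1)$, over the construction and the sampler, the first $J$ steps avoid the payload, write only ones, and eliminate every string. The conditional distribution is then $\bar\nu$.

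This event does not depend on $\nu$, and the bound on its probability does not depend on the order. Averaging over $\omega\sim\Omega$, some realization of the construction is an $(\eta,\kappa)$-trap with $n\eta\to0$ and $\kappa\to1$. Lemma A.4 completes the proof. ∎
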